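# Belief Propagation, Bethe Barriers, and the Limits of Iterated Information Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Belief propagation is built from information projections that each involve one factor of the likelihood. Can another way of combining such projections come closer to the true marginals? This question is answered, as the number $M$ of unknown bits grows, for factors that are random superposition codebooks with generic rates. The competitors are all algorithms that put arbitrary questions to one factor at a time, and only the bits in the answers are charged. For these factors, belief propagation converges with high probability. No algorithm of subexponential cost is asymptotically more accurate, and none using $n$ rounds improves on $n$ iterations. The best accuracy at cost $2^{EM}$ is found for all but finitely many $E>0$. It changes only when $E$ crosses a barrier of the Bethe free energy. For two codebooks that approximate an EXIT chart with three crossings, the last having the least free energy, the critical exponent tends to the area between the curves from the first crossing to the second.**

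***Index Terms*—belief propagation; Bethe free energy; communication complexity; EXIT charts; information projections**

## I. Introduction

Belief propagation (BP) [1] estimates the marginals of a product of factors while only ever marginalizing one factor at a time. Walsh and Regalia [2] gave this a geometric form. Each factor receives its own copy of the variables, and two sets of distributions are singled out: the product distributions $\mathcal P$, and the set $\mathcal Q$ on which the copies agree. The true marginals result from projecting onto $\mathcal Q$ and then onto $\mathcal P$, which is expensive. BP iterates the cheap projections, taken in the opposite order, with the correction terms of Dykstra's algorithm.

In this picture BP is one projection algorithm among many, and one may hope that another will reach the true marginals when BP does not. Convergent relatives of BP are known [4], [5], [6], but their guarantees concern stationary points of the Bethe free energy [3] or of a substitute for it. Statistical physics predicts that the hope is generally vain [7]. The fixed point of least free energy should describe the true marginals. Efficient algorithms should stop at the fixed point found by BP, and crossing the barrier between the two should take exponential effort.

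The statistical part of this prediction has been proved for many sparse models; see [8], [9]. The computational part is known mainly for restricted algorithms. BP is the best local algorithm on graphs of large girth [10]. For Gaussian data, approximate message passing is optimal among first order methods with a bounded number of iterations [11], and in rank one estimation among polynomials of bounded degree [12]. Free energy barriers obstruct local Markov chains and, in Gaussian models, low degree tests [13]. Communication lower bounds for several planted problems appear in [14], and a bottleneck exponent resembling ours governs bounded depth circuits for subgraph detection [15]. None of these results covers all algorithms assembled from the projections of [2].

We treat all such algorithms at once, when the factors are random superposition codebooks with generic rates and the block length $M$ tends to infinity. Each factor is then a function of all the bits, so girth plays no role. Section III shows that unmodified BP converges, and identifies both its limit and the true marginals. Section IV shows that, among algorithms of subexponential cost, BP is optimal at every number of rounds. Our main result, in §V, gives the exact tradeoff between accuracy and the exponent of the cost when rounds are unlimited. The thresholds are barriers of the Bethe free energy. Section VI shows that these codebooks reproduce any nondegenerate monotone transfer function on a finite degraded family of inputs. It also reads the critical exponent as an area on the EXIT chart, in the spirit of the guessing decoder of [16].

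As in the oracle lower bounds of convex programming, the factors are black boxes with exponentially long descriptions. We make no claim about running time for a code with a short description, which can simply be read in full. Our matching upper bound counts bits exchanged, and not arithmetic operations.

Several tools are borrowed. The codebooks are those of [17], and their link with the generalized random energy model [18] is developed in [19]. The change of measure along a planted path follows [23]. Lemma 2 is a Poisson form of the arguments for set disjointness [20], [21], and the induction on rounds is modeled on pointer chasing [22].

## II. Background

Logarithms are to base two. Vectors are ordered componentwise, with maximum $\vee$ and minimum $\wedge$. We write $(l,\mathbf i_{\sim k})$ for $\mathbf i$ with its $k$th entry replaced by $l$. A quantity is *negligible* if it is $O(2^{-\kappa M})$ for some $\kappa>0$. An event has *overwhelming probability* if its complement has negligible probability.

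### A. Projection Algorithms as Protocols

Let $\mathbf X$ be uniform on $\{0,1\}^M$, with likelihood proportional to $\prod_{k=1}^K g_k(\mathbf x)$, where $g_k$ is determined by an observation $y_k$. BP starts from $\mu^{(0)}_{k,t}\equiv\frac12$ and computes

$$
\mu^{(n+1)}_{k,t}(b)\ \propto \sum_{\mathbf x:\,x_t=b} g_k(\mathbf x)\prod_{s\ne t}\prod_{j\ne k}\mu^{(n)}_{j,s}(x_s). \tag{1}
$$

Its belief about bit $t$ is proportional to $\prod_k\mu^{(n)}_{k,t}$. In [2], the projection onto $\mathcal P$ that involves the factors splits into $K$ marginalizations of this kind. The other steps do not consult the factors. We retain only this feature.

A *protocol* has $K$ processors of unlimited power, and processor $k$ holds $y_k$. They write bits on a public board. The board determines who writes next, and each bit may depend on the board, on shared random coins, and on the writer's observation. The *cost* is the largest possible number of bits written. The board and coins determine estimates $\hat p_t\in[0,1]$, whose *distortion* is

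$$
\frac1M\sum_{t=1}^M\mathbb E\,(X_t-\hat p_t)^2 .
$$

This equals the distortion of the true marginals plus the mean square distance of the estimates from them. In an *$n$-round* protocol, each processor writes one word of fixed length per round, using only its observation, the coins and the words of earlier rounds.

**Example 1** (Projection algorithms): Suppose an algorithm makes $q$ marginalizations of single factors under adaptively chosen product priors, each reported to $2^{o(M)}$ digits, with any computation in between. It is a protocol of cost $q\,2^{o(M)}$. This covers Dykstra corrections, damping, double loops, decimation, restarts and backtracking. Sampling from a factor or maximizing it is covered as well. With messages rounded to $M$ binary digits, $n$ iterations of BP form an $n$-round protocol of cost $O(nKM^2)$.

For lower bounds the coins may be fixed. A protocol of cost $C$ then has at most $2^C$ final boards. Each board $\tau$ arises exactly when $y_k\in A_{k,\tau}$ for all $k$, where $A_{k,\tau}$ is the set of observations consistent with what processor $k$ wrote.

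### B. Superposition Factors

Let $X$ be a uniform bit. For each $k$, fix a chain of *descriptions* $U_{k,1},\dots,U_{k,m_k}$ with finite alphabets and $U_{k,m_k}=X$. The $K\ge2$ chains are conditionally independent given $X$, and otherwise arbitrary. Fix real rates $R_{k,l}$. None of these data depend on $M$.

Write $U_k^l=(U_{k,1},\dots,U_{k,l})$, with $U_k^0$ empty. A *level* is an integer vector $\mathbf 0\le\mathbf i\le\mathbf m=(m_1,\dots,m_K)$. We put

$$
U^{\mathbf i}=(U_1^{i_1},\dots,U_K^{i_K}),\qquad \alpha_k(l)=\sum_{j\le l}R_{k,j},\qquad \alpha(\mathbf i)=\sum_k\alpha_k(i_k).
$$

Draw $M$ independent copies of the bit and its descriptions, indexed by $t$, and call the whole collection $\mathbf U$.

Codebook $k$ is a random tree of depth $m_k$. A node at depth $l$ is labeled by $M$ values of $U_k^l$, extending the label of its parent. Every node at depth $l-1$ has a Poisson number of *ordinary* children, with mean $2^{MR_{k,l}}$. Their new letters are drawn independently from the law of $U_{k,l}$ given $U_k^{l-1}$. In addition, one path is *planted*. It starts at the root, and each of its nodes above depth $m_k$ has one extra child, labeled by the true descriptions.

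The observation $y_k$ is the unordered labeled tree, with the planted path unmarked. We let $g_k(\mathbf x)$ be the number of depth-$m_k$ nodes whose last letters spell $\mathbf x$. Rates may be negative. For instance, a very negative $R_{k,1}$ models a channel output that is observed directly.

A Poisson process $\xi$ with finite intensity $\nu$ on a countable set satisfies Mecke's identity [26]:

$$
\nu(S)\Pr(\xi+\delta_S\in A)=\mathbb E\,[\xi(S)\,1\{\xi\in A\}]. \tag{2}
$$

Apply (2) at each depth. Planting a path to depth $l$ with a given label multiplies the probability of a tree by the number of depth-$l$ nodes with that label, divided by the mean of that number without planting. Given the tree, those nodes are equally likely to be the planted one. Averaging over labels shows that $\Pr(y_k\mid\mathbf x)\propto g_k(\mathbf x)$, so the model has the form of §II-A.

A *tuple* $\mathbf v$ at level $\mathbf c$ consists of one depth-$c_k$ node from each tree $k$. Write $v_t$ for its labels at position $t$, and define

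$$
w_{\mathbf c}(u)=\frac{\Pr(U^{\mathbf c}=u)}{\prod_k\Pr(U_k^{c_k}=u_k)},\qquad W(\mathbf v)=\prod_{t=1}^M w_{\mathbf c}(v_t).
$$

Let $\mathcal T_{\mathbf c}$ denote the trees truncated at level $\mathbf c$. The same change of measure gives

$$
\Pr(\mathbf v\text{ is planted}\mid\mathcal T_{\mathbf c})\ \propto\ W(\mathbf v). \tag{3}
$$

For $\mathbf h\le\mathbf c$, let $(\mathsf T_{\mathbf h}f)(u)$ be the mean of $f$ when the $K$ chains are continued *independently* from the level-$\mathbf h$ value $u$ to level $\mathbf c$. Then $\mathsf T_{\mathbf h}w_{\mathbf c}=w_{\mathbf h}$. A tuple has *overlap* $\mathbf h$ if, for each $k$, the path to its $k$th node follows the planted path exactly to depth $h_k$. By construction,

$$
\mathbb E\Big[\sum_{\mathbf v\text{ of overlap }\mathbf h}\ \prod_t f_t(v_t)\ \Big|\ \mathbf U\Big]
=2^{M(\alpha(\mathbf c)-\alpha(\mathbf h))}\prod_t(\mathsf T_{\mathbf h}f_t)(U_t^{\mathbf h}). \tag{4}
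$$

### C. The Free Energy and Its Barriers

Set

$$
\Gamma(\mathbf i)=\mathbb E\log w_{\mathbf i}(U^{\mathbf i})=\sum_kH(U_k^{i_k})-H(U^{\mathbf i}),
$$

$$
\Phi(\mathbf i)=\alpha(\mathbf i)-\Gamma(\mathbf i),\qquad D(\mathbf i)=\mathbb E\operatorname{Var}(X\mid U^{\mathbf i}).
$$

We will identify $\Phi$ as the Bethe free energy in §III. **Throughout, the rates are generic, meaning that the values of $\Phi$ are distinct.** This excludes finitely many hyperplanes of rates. Let $\Delta>0$ be the least gap between these values.

Entropy is submodular, and the other terms of $\Phi$ are separable. Hence

$$
\Phi(\mathbf i\vee\mathbf h)+\Phi(\mathbf i\wedge\mathbf h)\le\Phi(\mathbf i)+\Phi(\mathbf h). \tag{5}
$$

Define a sequence of levels by

$$
\mathbf i^0=\mathbf 0,\qquad i_k^{n+1}=\arg\min_l\Phi(l,\mathbf i^n_{\sim k}). \tag{6}
$$

For a level $\mathbf c$, let $\hat{\mathbf c}$ minimize $\Phi$ over $\{\mathbf h\le\mathbf c\}$. Let $\partial\mathbf c$ be the set of levels that exceed $\mathbf c$ in exactly one coordinate. The *barrier* at $\mathbf c$ is

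$$
B(\mathbf c)=\min_{\mathbf h\in\partial\mathbf c}\Phi(\mathbf h)-\Phi(\hat{\mathbf c}),\qquad B(\mathbf m)=\infty .
$$

Any path that changes one coordinate at a time and leaves the box below $\mathbf c$ must visit $\partial\mathbf c$. We need two inequalities:

$$
B(\mathbf c)\le\Phi(\mathbf h)-\Phi(\hat{\mathbf h})\quad\text{for every }\mathbf h\in\partial\mathbf c, \tag{7}
$$

$$
\Phi(\mathbf h)-\Phi(\hat{\mathbf h})\le\max\{B(\mathbf c),0\}\quad\text{if }\mathbf h\text{ minimizes }\Phi\text{ on }\partial\mathbf c. \tag{8}
$$

For (7), apply (5) to $\mathbf h$ and $\hat{\mathbf c}$, noting that $\mathbf h\vee\hat{\mathbf c}\in\partial\mathbf c$. For (8), note that $\hat{\mathbf h}$ lies either below $\mathbf c$ or in $\partial\mathbf c$.

**Lemma 1:**

(a) The sequence (6) is nondecreasing, and equals a level $\mathbf i^{\rm BP}$ for all $n\ge\sum_km_k$.

(b) The level $\mathbf i^{\rm BP}$ minimizes $\Phi$ over the levels below it, and $B(\mathbf i^{\rm BP})>0$.

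(c) For $E\ge0$ there is a least level $\mathbf c_E$ whose barrier exceeds $E$. It is reached from $\mathbf c=\mathbf 0$ by repeating the following move while $B(\mathbf c)\le E$: take the minimizer $\mathbf h$ of $\Phi$ on $\partial\mathbf c$, and replace $\mathbf c$ by $\mathbf c\vee\mathbf h$.

*Proof:* (a) By (5) and uniqueness, the minimizer in (6) is nondecreasing in $\mathbf i^n_{\sim k}$, as in [24]. Now use $\mathbf i^1\ge\mathbf i^0$ and induction.

(b) Suppose $\mathbf h\ge\mathbf i^n$, and put $\mathbf z=(i_k^{n+1},\mathbf i^n_{\sim k})$. Then $\Phi(\mathbf h\wedge\mathbf z)\ge\Phi(\mathbf z)$, so $\Phi(\mathbf h\vee\mathbf z)\le\Phi(\mathbf h)$. Repeating this over $k$ and $n$ gives $\Phi(\mathbf h\vee\mathbf i^{\rm BP})\le\Phi(\mathbf h)$ for every $\mathbf h$, which proves the first claim. If $\mathbf h\in\partial\mathbf i^{\rm BP}$, then $\mathbf h\vee\mathbf i^{\rm BP}$ differs from the fixed point $\mathbf i^{\rm BP}$ in exactly one coordinate, and so has larger free energy.

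(c) The moves strictly increase $\mathbf c$, so they stop. Suppose $\mathbf c\le\mathbf c'$ and $B(\mathbf c)\le E<B(\mathbf c')$. If the chosen $\mathbf h$ were not below $\mathbf c'$, it would lie in $\partial\mathbf c'$. Then (7) and (8) would give $B(\mathbf c')\le E$. Thus the moves stay below every level whose barrier exceeds $E$. ■

## III. Belief Propagation on Superposition Factors

Sums over tuples are dominated by a single overlap, and concentrate about its mean contribution. The following proposition, proved in the Appendix, makes this precise.

**Prop. 1:** Fix $\mathbf d\le\mathbf c$ and $\gamma>0$. Let $\mathbf z$ minimize $\Phi$ over $\{\mathbf d\le\mathbf h\le\mathbf c\}$. Let $\mathcal V$ be the set of level-$\mathbf c$ tuples descending from the planted level-$\mathbf d$ tuple. For a set $J$ of one or two positions, put

$$
N_J=2^{M(\alpha(\mathbf c)-\alpha(\mathbf z))}\prod_{s\notin J}w_{\mathbf z}(U_s^{\mathbf z}).
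$$

With overwhelming probability,

$$
\frac1{N_J}\sum_{\mathbf v\in\mathcal V}\ \prod_{t\in J}\varphi_t(v_t)\prod_{s\notin J}f_s(v_s)-\prod_{t\in J}(\mathsf T_{\mathbf z}\varphi_t)(U_t^{\mathbf z})
$$

is negligible. This holds uniformly over all $J$, all $[0,1]$-valued $\varphi_t$, and all $f_s\ge0$ with $|f_s-w_{\mathbf c}|\le2^{-\gamma M}$.

Take $f_s=w_{\mathbf c}$ and $\varphi_t\propto w_{\mathbf c}$. The law of large numbers then gives, in probability,

$$
\frac1M\log\sum_{\mathbf v\in\mathcal V}W(\mathbf v)\ \to\ \alpha(\mathbf c)-\Phi(\mathbf z). \tag{9}
$$

Next take $\mathbf d=\mathbf 0$ and $\varphi_t(u)\propto w_{\mathbf c}(u)\Pr(X=1\mid U^{\mathbf c}=u)$, and use (3). With overwhelming probability, for all $t$,

$$
\Pr(X_t=1\mid\mathcal T_{\mathbf c})-\Pr(X_t=1\mid U_t^{\hat{\mathbf c}})\quad\text{is negligible}. \tag{10}
$$

**Theorem 1:** For superposition factors with generic rates, the following hold with overwhelming probability. The equalities are up to negligible errors, uniformly in $t$.

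(a) For each fixed $n$, $\mu^{(n)}_{k,t}(b)=\Pr(X_t=b\mid U_{k,t}^{i^n_k})$, and the belief is $\Pr(X_t=b\mid U_t^{\mathbf i^n})$. This remains true if messages are rounded to $M$ binary digits.

(b) Unrounded BP converges as $n\to\infty$, with limiting beliefs $\Pr(X_t=b\mid U_t^{\mathbf i^{\rm BP}})$.

(c) The true marginals are $\Pr(X_t=b\mid U_t^{\hat{\mathbf m}})$, where $\hat{\mathbf m}$ is the global minimizer of $\Phi$.

*Proof:* (a) The case $n=0$ is clear. For the inductive step at factor $k$, take $\mathbf d=(0,\mathbf i^n_{\sim k})$ and $\mathbf c=(m_k,\mathbf i^n_{\sim k})$. Then $\mathcal V$ corresponds to the depth-$m_k$ nodes of tree $k$, and $z_k=i_k^{n+1}$. If $u_k$ ends in the bit $x$, conditional independence gives

$$
w_{\mathbf c}(u)=\prod_{j\ne k}2\Pr\big(X=x\mid U_j^{i_j^n}=u_j\big).
$$

By induction, $f_s=\prod_{j\ne k}2\mu^{(n)}_{j,s}$ is negligibly far from $w_{\mathbf c}$ on the labels that occur in $\mathcal V$. Prop. 1 is uniform in $f_s$, so it applies even though the messages depend on tree $k$. Taking $J=\{t\}$ and $\varphi_t=1\{x=b\}$ evaluates (1) as claimed. The beliefs follow from Bayes' rule, since their normalizing constants are bounded below. Rounding adds a negligible error.

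(b) Let $\mu^*$ denote the ideal messages at level $\mathbf i^{\rm BP}$, and let $n_0=\sum_km_k$. By the above, both $\mu^{(n_0)}$ and the update of $\mu^*$ lie within $2^{-\kappa M}$ of $\mu^*$, for some $\kappa>0$. Consider the convex set of messages within $2^{-\kappa M/2}$ of $\mu^*$ in the maximum norm.

Write (1) in terms of the $f_s$, and let $Z_t$ be its normalizing constant. Let $Z_{ts}(b,b')$ be the sum with $x_t=b$ and $x_s=b'$, and with $f_s$ omitted. The derivative of the new message $\mu_{k,t}(b)$ with respect to $f_s(b')$ is

$$
\frac{Z_{ts}(b,b')-\mu_{k,t}(b)\sum_aZ_{ts}(a,b')}{Z_t}.
$$

By Prop. 1, $Z_{ts}(b,b')/N_{\{t,s\}}$ is negligibly far from $\mu^*_{k,t}(b)\mu^*_{k,s}(b')$, while $Z_t/N_{\{t,s\}}$ is bounded below. All these derivatives are therefore negligible throughout the set. Each message depends on $O(M)$ others, so the update has Lipschitz constant at most $\frac12$ there for large $M$. It maps the set into itself, and the contraction theorem applies.

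(c) This is (10) with $\mathbf c=\mathbf m$. ■

**Remark:** The Bethe free energy [3] of a set of messages is $(K-1)\sum_t\log\zeta_t-\sum_k\log Z^{(k)}$, where

$$
\zeta_t=\sum_b\prod_k2\mu_{k,t}(b),\qquad Z^{(k)}=\sum_{\mathbf x}g_k(\mathbf x)\prod_t\prod_{j\neq k}2\mu_{j,t}(x_t).
$$

At the ideal messages of any fixed point $\mathbf i$ of (6), we have $\zeta_t=2w_{\mathbf i}(U_t^{\mathbf i})$, and (9) evaluates $Z^{(k)}$. The result is $M[\Phi(\mathbf i)-\Phi(\mathbf m)+o(1)]$, which justifies our name for $\Phi$.

## IV. Optimality of Belief Propagation at Every Iteration

Our lower bounds rest on one observation. A cheap protocol does not notice an extra point in a large Poisson process, even when the extra points given to different processors are strongly dependent.

**Lemma 2:** Consider a deterministic protocol of cost $C$ with independent inputs. For $k$ in a set $\mathcal K$, suppose the input is a Poisson process $\xi_k$ of finite intensity $\nu_k$ on a countable set. Let $\Omega$ be independent of the inputs, and let $S_k$ be a function of $\Omega$ with law $\lambda_k$. Let $\Pi$ be the board, and let $\Pi'$ be the board when $\delta_{S_k}$ is added to $\xi_k$ for all $k\in\mathcal K$. For $N>0$ and $0<\delta<1$, the total variation distance between the laws of $(\Omega,\Pi)$ and $(\Omega,\Pi')$ is at most

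$$
K\delta+\frac{2C}{\delta^2N}+\sum_{k\in\mathcal K}\Pr\big(\lambda_k(S_k)>\nu_k(S_k)/N\big).
$$

*Proof:* Let $p_{k,\tau}$ be the probability that input $k$ lies in $A_{k,\tau}$. Then $p_\tau=\Pr(\Pi=\tau)=\prod_kp_{k,\tau}$. When $p_\tau>0$, put

$$
\rho_{k,\tau}(S)=\frac{\Pr(\xi_k+\delta_S\in A_{k,\tau})}{p_{k,\tau}},\qquad \mathcal B_{k,\tau}=\{S:\rho_{k,\tau}(S)<1-\delta\}.
$$

Write $\beta=\nu_k(\mathcal B_{k,\tau})$. By (2), the mean of $\xi_k(\mathcal B_{k,\tau})$ given $\xi_k\in A_{k,\tau}$ is at most $(1-\delta)\beta$. Jensen's inequality gives

$$
p_{k,\tau}\,e^{-\delta(1-\delta)\beta}\le\mathbb E\,e^{-\delta\xi_k(\mathcal B_{k,\tau})}=e^{\beta(e^{-\delta}-1)}\le e^{\beta(-\delta+\delta^2/2)}.
$$

Thus $\beta\le2\delta^{-2}\ln(1/p_{k,\tau})$. Since there are at most $2^C$ boards,

$$
\sum_\tau p_\tau\sum_{k\in\mathcal K}\nu_k(\mathcal B_{k,\tau})\le2C/\delta^2 .
$$

Now $\Pr(\Pi'=\tau\mid\Omega)=p_\tau\prod_{k\in\mathcal K}\rho_{k,\tau}(S_k)$. This is at least $(1-K\delta)p_\tau$ unless some $S_k$ lies in $\mathcal B_{k,\tau}$. The distance is therefore at most $K\delta+\sum_\tau p_\tau\sum_k\lambda_k(\mathcal B_{k,\tau})$. Splitting each $\mathcal B_{k,\tau}$ according to whether $\lambda_k\le\nu_k/N$ completes the proof. ■

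When $C/N\to0$, the choice $\delta=(C/N)^{1/3}$ makes the first two terms vanish. We next bound the third for our trees.

Fix $\mathbf d\le\mathbf c$. Let $\mathcal T$ be the labeled forest formed by the planted level-$\mathbf d$ tuple and its descendants down to level $\mathbf c$. If $c_k<m_k$, a *branch* of tree $k$ is a depth-$c_k$ node of $\mathcal T$ together with the whole subtree of one of its children.

Given $\mathcal T$, the branches of ordinary children form independent Poisson processes $\xi_k$, whose intensities $\nu_k$ are determined by $\mathcal T$. There is one further branch $S_k$, which carries the planted path. Given $\mathcal T$, the processes $\xi_k$ are independent of $\mathbf U$ and the planted branches taken together. Let $\lambda_k$ be the law of $S_k$ given $\mathcal T$. For later use, we allow the planted path to stop early.

**Lemma 3:** Suppose tree $k$ is planted to depth $l>c_k$, and each other tree $j$ at least to depth $c_j$. Put $\mathbf c'=(l,\mathbf c_{\sim k})$ and

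$$
G=\min_{\mathbf d\le\mathbf h\le\mathbf c',\ h_k>c_k}\Phi(\mathbf h)-\min_{\mathbf d\le\mathbf h\le\mathbf c}\Phi(\mathbf h).
$$

For every $\epsilon>0$, we have $\lambda_k(S_k)\le2^{-M(G-\epsilon)}\nu_k(S_k)$ with probability tending to one.

*Proof:* Suppose that $\mathbf v$ is the planted tuple at level $\mathbf c$. By (2), the density of $S_k$ with respect to $\nu_k$, at a branch $S$ attached to $\mathbf v$, is

$$
2^{-M(\alpha(\mathbf c')-\alpha(\mathbf c))}\sum_{\mathbf v'}\frac{W(\mathbf v')}{W(\mathbf v)}.
$$

Here $\mathbf v'$ runs over the extensions of $\mathbf v$ to level $\mathbf c'$ inside $S$. Averaging over $\mathbf v$ with the weights (3) gives

$$
\frac{\lambda_k(S)}{\nu_k(S)}=\frac{2^{-M\alpha(\mathbf c')}\sum_{\mathbf v'}W(\mathbf v')}{2^{-M\alpha(\mathbf c)}\sum_{\mathbf v\in\mathcal V}W(\mathbf v)},
$$

where now $\mathbf v'$ has its $k$th node in $S$ and its other nodes anywhere at the appropriate depths of $\mathcal T$.

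At $S=S_k$, the overlaps in the numerator are those in the first minimum defining $G$. By (4), the mean of the numerator given $\mathbf U$ is the sum over these $\mathbf h$ of

$$
2^{-M\alpha(\mathbf h)}\prod_tw_{\mathbf h}(U_t^{\mathbf h})=2^{-M(\Phi(\mathbf h)+o(1))},
$$

with $o(1)$ understood in probability. Apply Markov's inequality to the numerator and (9) to the denominator. ■

**Theorem 2** (Belief Propagation Is Optimal Round by Round): Consider superposition factors with generic rates, and fix $n$ and $0<E<\Delta$. Every $n$-round protocol of cost at most $2^{EM}$ has distortion at least $D(\mathbf i^n)-o(1)$. BP attains distortion $D(\mathbf i^n)+o(1)$ in $n$ rounds, at cost $O(M^2)$.

*Proof:* The last statement is Theorem 1(a). For a level $\mathbf e$, let $\Pr_{\mathbf e}$ be the law under which $\mathbf U$ is drawn in full, but tree $k$ is planted only to depth $e_k$. Let $\Pi_n$ be the board after $n$ rounds. We claim that the laws of $(\mathbf U,\Pi_n)$ under $\Pr_{\mathbf e}$, for all $\mathbf e\ge\mathbf i^n$, are within $o(1)$ of one another in total variation.

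This is trivial for $n=0$. For the inductive step, it suffices to compare levels $\mathbf e,\mathbf e'\ge\mathbf i^n$ that differ only in coordinate $k$, with $e_k=i_k^n<e'_k$.

Given $\mathbf U$ the trees are independent, and each value of $\Pi_{n-1}$ defines a product event. So they remain independent given $(\mathbf U,\Pi_{n-1})$, and the conditional law of each tree depends only on its own planting depth. Let $\sigma$ be the word of processor $k$ in round $n$. We draw two consequences.

- The other words of round $n$ have the same conditional law under $\mathbf e$ and $\mathbf e'$. It is therefore enough to compare the laws of $(\mathbf U,\Pi_{n-1},\sigma)$.
- Replacing $\mathbf e_{\sim k}=\mathbf e'_{\sim k}$ by $\mathbf i^{n-1}_{\sim k}$ does not change the conditional law of $\sigma$. By induction, it changes each of the two laws of this triple by $o(1)$.

We may thus assume $\mathbf e=(i_k^n,\mathbf i^{n-1}_{\sim k})$. Take $\mathbf d=\mathbf c=\mathbf e$. Condition on the planted labels at this level, and on the part of tree $k$ that does not descend from its planted depth-$e_k$ node. Given those labels, that part is independent of everything else.

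The two experiments now differ only by the addition of the branch $S_k$. By (6), Lemma 3 applies with $G\ge\Delta$. Lemma 2, with $\mathcal K=\{k\}$, $\Omega=(\mathbf U,S_k)$ and $N=2^{M(E+\Delta)/2}$, proves the claim.

The true law is $\Pr_{\mathbf m}$. Under $\Pr_{\mathbf i^n}$, the board is independent of $\mathbf X$ given the descriptions at level $\mathbf i^n$, so the distortion is at least $D(\mathbf i^n)$. Since the loss is bounded, the claim transfers this bound to the true law. ■

## V. The Exact Price of Improving on Belief Propagation

We now remove the limit on rounds and allow an exponential budget.

**Theorem 3** (Accuracy Against Cost): Consider superposition factors with generic rates. Let $E>0$ differ from the finitely many barriers $B(\mathbf c)$, and let $\mathbf c_E$ be the least level whose barrier exceeds $E$. Then

$$
\lim_{M\to\infty}\ \inf_{\text{cost}\,\le\,2^{EM}}\ \frac1M\sum_{t=1}^M\mathbb E\,(X_t-\hat p_t)^2\;=\;D(\hat{\mathbf c}_E).
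$$

In words, the best algorithm crosses each barrier lower than its budget and is stopped by the first higher one. It then reports the marginals of the state of least free energy that it has enclosed.

*Proof:* *Lower bound.* Put $\mathbf c=\mathbf c_E$. If $\mathbf c=\mathbf m$, use Theorem 1(c). Otherwise take $\mathbf d=\mathbf 0$, condition on $\mathcal T_{\mathbf c}$, and let $\mathcal K=\{k:c_k<m_k\}$. The remaining input of each processor $k\in\mathcal K$ is $\xi_k+\delta_{S_k}$.

Lemma 3 with $l=m_k$ has $G\ge B(\mathbf c)>E$. Apply Lemma 2 with $\Omega=(\mathbf U,(S_k)_{k\in\mathcal K})$ and $N=2^{M(E+B(\mathbf c))/2}$, and average over $\mathcal T_{\mathbf c}$. Deleting all the planted branches changes the joint law of $\mathbf X$ and the board by $o(1)$, uniformly over protocols.

After the deletion, the board is independent of $\mathbf X$ given $\mathcal T_{\mathbf c}$. The distortion is therefore at least

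$$
\frac1M\sum_t\mathbb E\operatorname{Var}(X_t\mid\mathcal T_{\mathbf c})-o(1),
$$

and this tends to $D(\hat{\mathbf c})$ by (10).

*Upper bound.* The processors follow the moves of Lemma 1(c). At level $\mathbf c$, the board holds for each $k$ a list of labels of depth-$c_k$ nodes, which is meant to include the planted one. Initially the lists hold the roots. Recall that a label determines the labels of all ancestors.

Suppose the next move uses $\mathbf h$, with $h_k>c_k$. Call a level-$\mathbf h$ tuple *good* if $W(\mathbf v)\ge2^{M(\Gamma(\mathbf h)-\epsilon)}$. Processor $k$ lists each of its depth-$h_k$ nodes that forms a good tuple with ancestors of nodes on the other lists.

With probability tending to one the planted tuple is good, so the new list contains the planted node. By (9) and (8), the number of good tuples, and hence the length of the list, is with probability tending to one at most

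$$
2^{-M(\Gamma(\mathbf h)-\epsilon)}\sum_{\mathbf v}W(\mathbf v)\le2^{M(\Phi(\mathbf h)-\Phi(\hat{\mathbf h})+2\epsilon)}\le2^{M(\max\{B(\mathbf c),0\}+2\epsilon)}.
$$

Every move has $\max\{B(\mathbf c),0\}<E$. There are at most $\sum_km_k$ moves, and a label takes $O(M)$ bits. For small $\epsilon$, the budget thus suffices with probability tending to one. The protocol aborts otherwise.

On reaching $\mathbf c_E$, form all level-$\hat{\mathbf c}_E$ tuples of ancestors of listed nodes, and select the one of largest weight $W$. Every smaller overlap has larger free energy. By (4) and Markov's inequality, the planted tuple at this level therefore outweighs all the others combined, with probability tending to one. Reporting $\Pr(X_t=1\mid U_t^{\hat{\mathbf c}_E})$ for the selected labels gives distortion $D(\hat{\mathbf c}_E)+o(1)$. ■

The lower bound used only that $B(\mathbf c)>E$, so it holds for any such level. By Lemma 1(b), we may take $\mathbf c=\mathbf i^{\rm BP}$.

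**Corollary 1:** For superposition factors with generic rates, any protocol that improves on the distortion of BP by a fixed amount costs at least $2^{(B(\mathbf i^{\rm BP})-o(1))M}$, and $B(\mathbf i^{\rm BP})>0$. The same bound holds for the number of marginalizations in Example 1. In particular, some protocol of subexponential cost approaches the true marginals in mean square if and only if BP does.

**Example 2** (Two random codes): Let $K=2$ and $m_1=m_2=1$, with distinct positive rates satisfying $R_1+R_2<1$. The four values of $\Phi$ are $0$, $R_1$, $R_2$ and $R_1+R_2-1$. The true marginals reveal $\mathbf X$, BP learns nothing, and the critical exponent is $\min(R_1,R_2)$. This is the exponent familiar from set disjointness.

## VI. Extension to Prescribed Transfer Functions

Density evolution and EXIT charts [10], [25] describe a factor by its transfer function, which maps the channel carried by the incoming messages to the channel carried by the outgoing ones. By data processing, this map preserves the degradation order $\preceq$. We show that superposition factors can imitate such maps.

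Suppose a superposition factor with chain $(U_l)$ receives the posteriors of a memoryless channel with output $A$. By the proof of Theorem 1(a), it returns the posteriors given $U^l$, where $l$ minimizes $\sum_{j\le l}R_j-I(U^l;A)$.

Let $A_1\preceq\dots\preceq A_r$ and $U_1\preceq\dots\preceq U_r$ be outputs of finite channels with input $X$. Realize the $U_l$ by successive degradation, conditionally independently of the $A_j$ given $X$, and put $U_{r+1}=X$. Data processing gives

$$
I(U_{l+1};A_l\mid U^l)\le I(U_{l+1};A_{l+1}\mid U^l),\qquad 1\le l<r. \tag{11}
$$

**Prop. 2:** If the inequalities (11) are strict, there is a nonempty open set of rates for which the factor answers $A_j$ with $U_j$, for every $j\le r$.

*Proof:* Choose $R_1<0$ and $R_{r+1}>1$. For $1\le l<r$, choose $R_{l+1}$ strictly between the two sides of (11). With input $A_j$, passing from $l$ to $l+1$ changes the objective by $R_{l+1}-I(U_{l+1};A_j\mid U^l)$. This is negative for $l<j$ and positive for $l\ge j$. ■

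For two factors, Theorem 3 can be read off the EXIT chart. Let $\psi_1,\psi_2:[0,1]\to[0,1]$ be continuous and strictly increasing. Extend each $\psi_k^{-1}$ to a continuous, strictly increasing real function $r_k$ on $[0,1]$.

Let $\theta_1,\theta_2$ be independent and uniform on $[0,1]$. For $1\le l\le m$, let $U_{k,l}$ equal $X$ if $\theta_k\le l/m$, and an erasure otherwise. Choose generic rates within $m^{-2}$ of $\int_{(l-1)/m}^{l/m}r_k$. Writing $(s,t)=\mathbf i/m$, we have $D=(1-s)(1-t)/4$, and $\Phi$ is within $2/m$ of

$$
\phi(s,t)=\int_0^sr_1+\int_0^tr_2-st .
$$

The coordinatewise minimizers of $\phi$ are $s=\psi_1(t)$ and $t=\psi_2(s)$. So these factors have EXIT curves tending to $\psi_1$ and $\psi_2$ as $m\to\infty$.

**Theorem 4** (Area Law): Suppose $r_1-\psi_2$ has exactly three zeros $s_1<s_2<s_3$, with signs $-,+,-,+$ on the successive intervals (the outer two may be empty). Suppose the enclosed areas

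$$
a=\int_{s_1}^{s_2}(r_1-\psi_2),\qquad a'=\int_{s_2}^{s_3}(\psi_2-r_1)
$$

satisfy $a<a'$. Put $p_j=(s_j,\psi_2(s_j))$, and let $M\to\infty$ and then $m\to\infty$. The distortion of BP tends to $D(p_1)$, and that of the true marginals tends to $D(p_3)$. The least distortion at cost $2^{EM}$ tends to $D(p_1)$ if $0<E<a$, and to $D(p_3)$ if $E>a$. The last statement holds with either upper or lower limits in $M$.

*Proof:* The function $\Psi(s)=\min_t\phi(s,t)=\phi(s,\psi_2(s))$ has derivative $r_1-\psi_2$. Hence $p_3$ is the unique minimizer of $\phi$, which settles the true marginals. Also $p_1$ is the unique minimizer below $p_2$, and $\phi(p_2)-\phi(p_1)=a$.

Let $p$ be at least $p_2$ in one coordinate and at most $p_2$ in the other. Both $p\vee p_2$ and $p\wedge p_2$ differ from $p_2$ in at most one coordinate, and $p_2$ minimizes $\phi$ in each coordinate. Submodularity therefore gives $\phi(p)\ge\phi(p_2)$.

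Take $\mathbf c/m$ nearest to $p_2$. Then $B(\mathbf c)\ge a-o(1)$ and $\hat{\mathbf c}/m\to p_1$. The lower bound in Theorem 3 shows that the limiting distortion is at least $D(p_1)$ when $E<a$.

Every limit point of $\mathbf i^{\rm BP}/m$ is one of the three crossings, and $D(p_1)>D(p_2)>D(p_3)$. BP obeys the bound just proved, so $\mathbf i^{\rm BP}/m\to p_1$. Thus BP attains that bound.

Now let $E>a$. Follow the segment from $(0,0)$ to $(0,\psi_2(0))$, and then the graph of $\psi_2$ up to $p_3$. At each point $p$ of this path,

$$
\phi(p)-\min_{q\le p}\phi(q)\le a .
$$

Indeed, the left side vanishes on the segment, and equals $\Psi(s)-\min_{s'\le s}\Psi(s')$ on the graph.

Approximate the path by an increasing grid path with unit steps. If $\mathbf c$ is not above its endpoint, the grid path meets $\partial\mathbf c$, and (7) gives $B(\mathbf c)\le a+o(1)$. Choose $E'\in((a+E)/2,E)$ different from all barriers. For large $m$, the level $\mathbf c_{E'}$ lies above the endpoint, and so $\hat{\mathbf c}_{E'}/m\to p_3$. Theorem 3 completes the proof. ■

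## VII. Conclusions and Extensions

For random superposition factors with generic rates, no rearrangement of the projections in [2] is asymptotically more accurate than belief propagation without exponentially many steps. At subexponential cost, none improves on it at any fixed number of rounds either. For these factors, the gap between BP and the true marginals is a consequence of consulting the factors separately. It cannot be closed by better correction terms or schedules. The Bethe free energy gives the true marginals through its global minimum, the output of BP through its least coordinatewise minimum, and the cost of moving between them through its barriers.

Two questions remain. The optimal protocol of §V exchanges lists, and we do not know whether its exponent can always be attained using marginalizations alone. It would also be useful to treat descriptions that are only partially ordered, since Prop. 2 matches a transfer function along one degraded family at a time.

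## Appendix: Proof of Prop. 1

There are $O(M^2)$ sets $J$, so we may fix one. Let $\mathcal A$ be the event that

$$
\Big|\frac1M\sum_{s\notin J}\log w_{\mathbf h}(U_s^{\mathbf h})-\Gamma(\mathbf h)\Big|\le\frac\Delta4\quad\text{for all }\mathbf h .
$$

It has overwhelming probability by Hoeffding's inequality, and it does not involve the positions in $J$. On $\mathcal A$, every $\mathbf h\ne\mathbf z$ between $\mathbf d$ and $\mathbf c$ satisfies

$$
2^{M(\alpha(\mathbf c)-\alpha(\mathbf h))}\prod_{s\notin J}w_{\mathbf h}(U_s^{\mathbf h})\le2^{-M\Delta/2}N_J. \tag{12}
$$

### A. Exact Weights

First let $f_s=w_{\mathbf c}$. Bound each $\varphi_t$ by one, and use (4), (12) and Markov's inequality. With overwhelming probability, the tuples that do not descend from the planted level-$\mathbf z$ tuple contribute negligibly. Let $\mathcal V'$ be the remaining tuples.

Condition on $(U_t^{\mathbf z})_{t\in J}$. Let $q$ be the law of the level-$\mathbf c$ labels at the positions in $J$, when the chains are continued independently. Its nonzero values are bounded below.

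We compare several laws for the planted level-$\mathbf z$ labels together with the forest below them, down to level $\mathbf c$. Under $P_0$, nothing is planted below level $\mathbf z$. Under $P_u$, for $q(u)>0$, the planted labels equal $u$ on $J$ and have their true law elsewhere. By (2),

$$
L_u:=\frac{dP_u}{dP_0}=\frac1{q(u)N_J}\sum_{\mathbf v\in\mathcal V'}1\{v_J=u\}\prod_{s\notin J}w_{\mathbf c}(v_s).
$$

Compute the mean of $L_u$ under $P_u$, given the planted labels, using (4). Overlap $\mathbf z$ contributes exactly one. On $\mathcal A$, the other overlaps contribute negligibly by (12). Since also $\mathbb E_u[1/L_u]\le1$, the nonnegative quantity

$$
\mathbb E_u\big[(L_u+L_u^{-1}-2)\,1_{\mathcal A}\big]
$$

is negligible. Hence $L_u-1$ is negligible with overwhelming $P_u$-probability. The total variation distance $\mathbb E_u(1-1/L_u)_+$ between $P_u$ and $P_0$ is then negligible too.

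The true law is a mixture of the boundedly many $P_u$, so it is negligibly far from each of them. Under the true law, therefore, all the $L_u-1$ are negligible with overwhelming probability. The normalized sum over $\mathcal V'$ equals

$$
\sum_uq(u)L_u\prod_{t\in J}\varphi_t(u_t),
$$

which proves the claim for all $\varphi_t$ at once.

### B. Perturbed Weights

Put $\eta=2^{-\gamma M}$, and let $\omega$ be the least nonzero value taken by any $w_{\mathbf h}$. Every admissible $f_s$ satisfies

$$
(1-\eta/\omega)\,w_{\mathbf c}\le f_s\le w_{\mathbf c}+\eta .
$$

The lower bound changes the sum by a factor $1-O(M\eta)$. The upper bound increases it by at most

$$
\sum_{\mathbf v\in\mathcal V}\Big[\prod_{s\notin J}\big(w_{\mathbf c}(v_s)+\eta\big)-\prod_{s\notin J}w_{\mathbf c}(v_s)\Big],
$$

which depends on neither $f_s$ nor $\varphi_t$. We have $\mathsf T_{\mathbf h}(w_{\mathbf c}+\eta)=w_{\mathbf h}+\eta$ and $w_{\mathbf h}(U_s^{\mathbf h})\ge\omega$. By (4) and (12), the conditional mean of this increase on $\mathcal A$ is $O(M\eta)N_J$. Markov's inequality at the threshold $\sqrt\eta\,N_J$ completes the proof. ■
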